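# A square-root law for Column Subset Selection and the Nyström method with pairs of columns

Claude

*Autonomous unpublished manuscript*

## Abstract

The span of the best $k$ columns of a matrix can have $k+1$ times the squared error of the best rank $k$ approximation. This worst case produces the peaks of the multiple-descent curve of Dereziński, Khanna and Mahoney. We ask how much of a peak remains if each of the $k$ basis vectors may combine two columns. We show that the worst-case factor falls to $O(\sqrt k)$ for every matrix. More generally, $s$ columns per vector give a factor $O(\sqrt{k/s})$ for $2\le s\le k$. The basis is obtained from a determinantal sample by a short sequence of random rank-one corrections. A lower bound matches this trade-off up to a factor $O(\sqrt{\log k})$, even when the nonzero coefficients may be shared unevenly among the vectors. Under exponential spectral decay, where the spectral guarantee for column subsets grows linearly in $k$, pairs of columns achieve a factor independent of $k$. All results also hold for the trace norm error of the Nyström method.

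## 1 Introduction

In the Column Subset Selection Problem (CSSP), a matrix is approximated by projecting it onto $k$ of its own columns. The truncated singular value decomposition also projects onto $k$ vectors, but each of them may combine all of the columns. We study the range between these two, keeping the number of vectors exactly $k$. The objective is the one used for sparse linear encoders by Magdon-Ismail and Boutsidis (2016).

**Definition 1 (Sparse column combinations).** For $A\in\mathbb R^{m\times n}$ and $Z\in\mathbb R^{n\times k}$, let
$$\mathrm{Er}_A(Z):=\|A-P_{AZ}A\|_F^2,$$
where $P_X$ denotes the orthogonal projection onto the column span of $X$. We call $Z$ *$s$-sparse* if each of its columns has at most $s$ nonzero entries.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A^\top A$, with orthonormal eigenvectors $v_1,\dots,v_n$. Throughout, $1\le k<\mathrm{rank}(A)$. The *approximation factor* of $Z$ is the ratio of $\mathrm{Er}_A(Z)$ to the best rank $k$ error, $\mathrm{OPT}_k=\sum_{i>k}\lambda_i$. Its worst case is
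$$\Gamma_s(k):=\sup_A\ \min_{Z\ s\text{-sparse}}\ \frac{\mathrm{Er}_A(Z)}{\mathrm{OPT}_k}.$$

The case $s=1$ is the CSSP, for which Deshpande et al. (2006) proved $\Gamma_1(k)=k+1$. Dereziński, Khanna and Mahoney (2020) showed that large factors are tied to drops in the spectrum, and that one matrix can have many such peaks as $k$ varies.

Their peaks are built from slightly shifted simplices, and these are fragile. A shifted simplex with $k+1$ vertices has rank $k+1$. Every hyperplane in its column span has a basis made of combinations of two columns, so for this matrix $s=2$ already gives the factor $1$. This raises our question: **do the peaks survive when columns may be combined in pairs, and if so, how high are they?**

Existing results say little about small $s$. Guruswami and Sinop (2012) find $k+s-1$ columns whose span has error at most $(1+k/s)\mathrm{OPT}_k$. Passing to the best $k$-dimensional subspace of that span adds at most $\mathrm{OPT}_k$, and an echelon basis of this subspace is $s$-sparse. This gives
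$$\Gamma_s(k)\le 2+k/s.\tag{1}$$
For $s\le k$ we know of no earlier bound of smaller order, and (1) is still linear in $k$ at $s=2$.

**Contributions.** We determine $\Gamma_s(k)-1$ for all $s\ge2$, up to a logarithmic factor.

1. *New upper bound:* The term $k/s$ in (1) can be replaced by a constant times its square root (Theorem 1). In particular, $\Gamma_2(k)\le 5(k+1)/\sqrt k$.
2. *Spectral guarantee:* With pairs, the factor is at most a constant times the width of the spectral tail after $\lambda_k$ (Theorem 2). This removes the simplex peaks, and it removes the dependence on $k$ under exponential decay.
3. *New lower bound:* Peaks of another kind remain. A drop followed by a plateau can force a factor $\Omega(\sqrt{k/\log k})$ for pairs, and there is a corresponding bound at every sparsity (Theorem 3).

### 1.1 Main results

A column subset uses $k$ nonzero coefficients. We state our bounds in terms of the number $q$ of additional ones, so that pairs correspond to $q=k$.

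**Theorem 1 (Square-root law).** For every $A$, $k$ and integer $q\ge1$, there is a random $Z\in\mathbb R^{n\times k}$ with at most $k+q$ nonzero entries, and at most $1+\lceil q/k\rceil$ in each column, such that
$$\frac{\mathbb E[\mathrm{Er}_A(Z)]}{\mathrm{OPT}_k}\le\begin{cases}5(k+1)/\sqrt q,& q\le 2k^2,\\[1mm] 1+21k^2/q,& q\ge 2k^2.\end{cases}$$
Given $v_1,\dots,v_k$, the matrix $Z$ can be sampled with a number of arithmetic operations polynomial in $n$ and $q$.

The next result improves this bound when most of $\mathrm{OPT}_k$ comes from a few eigenvalues.

**Definition 2 (Tail width).** The tail width of $A$ at rank $k$ is
$$w_k(A):=\Big(\sum_{j\ge1}j^2\lambda_{k+j}\Big/\sum_{j\ge1}\lambda_{k+j}\Big)^{1/2}\ge1 .$$

**Theorem 2 (Narrow tails).** For every $A$, $k$ and $q\ge 1$, there is a random $Z$ with the sparsity stated in Theorem 1 such that
$$\frac{\mathbb E[\mathrm{Er}_A(Z)]}{\mathrm{OPT}_k}\le\max\Big\{16,\ \frac{256(k+1)}{q}\,w_k(A)\Big\}.$$
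In particular, suppose that $c_1(1-\delta)^i\le\lambda_i\le c_2(1-\delta)^i$ for all $i$, with $\delta\in(0,1)$, and let $\gamma=c_2/c_1$. Then for every $k$, some $2$-sparse $Z$ has approximation factor $O(\sqrt\gamma/\delta)$.

Under the same decay assumption, Dereziński, Khanna and Mahoney (2020, Theorem 2) obtain $O(\gamma(1+\delta k))$ for column subsets. Their bound is strongest for slow decay and ours for fast decay. For bounded $\gamma$, the two meet at $\delta\approx1/\sqrt k$, where both are of order $\sqrt k$. Tails of roughly this width also give the lower bound for pairs.

Write $\phi(x):=\min\{x,\sqrt x\}$.

**Theorem 3 (Lower bound).** There is an absolute constant $c>0$ such that the following hold for all integers $k,q\ge1$.

1. For each integer $1\le d\le k$, there is a matrix $A$ with $w_k(A)\le d$ such that every $Z\in\mathbb R^{n\times k}$ with at most $k+q$ nonzero entries satisfies
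$$\frac{\mathrm{Er}_A(Z)}{\mathrm{OPT}_k}\ge\frac{c\,kd}{d^2+(q+d)\ln(2k)}.$$
2. There is a matrix $A$ such that every such $Z$ satisfies
$$\frac{\mathrm{Er}_A(Z)}{\mathrm{OPT}_k}\ge1+c\,\phi\Big(\frac{k^2}{q\log_2(k+q)}\Big).$$

Part 1 shows that the linear dependence on the tail width in Theorem 2 is optimal, up to a logarithm, for widths up to $\min\{k,\sqrt q\}$. Taking $q=(s-1)k$ in Theorem 1 and in part 2 answers our question.

**Corollary 1 (Worst-case factor).** There are absolute constants $c,C>0$ such that for all $k\ge1$ and $s\ge2$,
$$c\,\phi\Big(\frac{k}{s\log_2(sk)}\Big)\le\Gamma_s(k)-1\le C\,\phi\Big(\frac ks\Big).$$

**Remark 1 (Only the second column changes the exponent).** We have $\Gamma_1(k)=k+1$, whereas $\Gamma_s(k)=k^{1/2-o(1)}$ for every fixed $s\ge2$.

**Connection to sparse PCA.** Magdon-Ismail and Boutsidis (2016) achieve the factor $1+\epsilon$ with $O(k/\epsilon)$ nonzeros per vector. They also show that $Z$ may need $\Omega(k/\epsilon)$ nonzero rows. That forces only $\Omega(1/\epsilon)$ nonzeros per vector, leaving a gap of order $k$. Theorem 3 closes this gap up to a logarithm: for $\epsilon\le1$, the vectors may need $\Omega\big(k/(\epsilon\log(2k/\epsilon))\big)$ nonzeros on average.

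### 1.2 The Nyström method

For a positive semidefinite kernel matrix $K$, the Nyström approximation associated with $Z$ is $\widehat K(Z)=KZ(Z^\top KZ)^\dagger Z^\top K$. When $Z$ is $2$-sparse, each of its $k$ features combines the kernel functions of two data points.

**Remark 2.** If $K=A^\top A$, then $K-\widehat K(Z)=A^\top(I-P_{AZ})A$ is positive semidefinite with trace $\mathrm{Er}_A(Z)$. Theorems 1–3 therefore hold for the trace norm error $\|K-\widehat K(Z)\|_*$.

Dereziński, Khanna and Mahoney (2020) apply their exponential decay bound to the Gaussian RBF kernel, where it improves on $k+1$ for small bandwidths. Under the same spectral assumption, Theorem 2 gives a factor independent of $k$ at every fixed bandwidth. Also, the pairs in Theorem 1 involve only $k+O(\sqrt k\log k)$ distinct data points. Once $Z$ is chosen, forming $\widehat K(Z)$ takes $(1+o(1))k$ columns of $K$.

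## 2 Upper bounds

Let $V=[v_1,\dots,v_k]$ and let $\mathcal V$ be its column span. We call $Z=[z_1,\dots,z_k]$ *admissible* if $Z^\top V$ is invertible. In that case we define
$$\Pi_Z:=I-V(Z^\top V)^{-1}Z^\top .$$
Thus $\Pi_Zg$ is the unique $f\in g+\mathcal V$ with $Z^\top f=0$. The matrix $A\Pi_Z^\top$ has the form $A-AZX$, and $\Pi_Z$ vanishes on $\mathcal V$. Hence
$$\mathrm{Er}_A(Z)\le\|A\Pi_Z^\top\|_F^2=\sum_{i>k}\lambda_i\|\Pi_Zv_i\|^2.\tag{2}$$
It is therefore enough to bound $\mathbb E\|\Pi_Zg\|^2$ for unit vectors $g\perp\mathcal V$.

We will compare $\Pi_Zg$ with the shortest vector that satisfies only some of the $k$ constraints. For a block $B\subseteq[k]$, let
$$\mathcal V_B:=\{f\in\mathcal V:\ z_i^\top f=0\text{ for all }i\notin B\},$$
$$F_Z(B):=\min\{\|f\|^2:\ f\in g+\mathcal V,\ z_i^\top f=0\text{ for all }i\notin B\}.$$
The space $\mathcal V_B$ depends on $Z$ and has dimension $|B|$. Let $Q_B$ be the orthogonal projection onto it. The feasible set in the definition of $F_Z(B)$ is $\Pi_Zg+\mathcal V_B$, so
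$$F_Z(B)=\|\Pi_Zg\|^2-\|Q_B\Pi_Zg\|^2.\tag{3}$$

We start from a determinantal sample. Draw a $k$-subset $S\subseteq[n]$ with probability $\det(V_S)^2$, where $V_S$ consists of the rows indexed by $S$. List its elements $i_1,\dots,i_k$ in uniformly random order, and put $Z_0=[e_{i_1},\dots,e_{i_k}]$. This matrix is admissible with probability one.

**Lemma 1.** For every unit $g\perp\mathcal V$ and every fixed $B\subseteq[k]$,
$$\mathbb E[F_{Z_0}(B)]\le\frac{k+1}{|B|+1}.$$

For $B=\emptyset$ this is the familiar factor $k+1$. For $|B|=b$, it says that all but about $k/b$ of the squared norm of $\Pi_{Z_0}g$ lies in $\mathcal V_B$, in expectation. This holds for every block. The next lemma shrinks the part of the error in $\mathcal V_B$, at the price of one new nonzero in each column of the block.

**Lemma 2.** Let $Z$ be admissible, let $P$ be an orthogonal projection of rank $p\ge1$ with range contained in $\mathcal V_B$, and let $0<\alpha<1/p$. Draw $j\in[n]$ with probability $P_{jj}/p$, and set
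$$h=\alpha p\,\frac{Pe_j}{P_{jj}},\qquad L=I-he_j^\top,\qquad z_i'=z_i+\frac{z_i^\top h}{1-\alpha p}\,e_j\quad(i\in[k]).$$
Then $Z'$ is admissible, $z_i'=z_i$ for $i\notin B$, $Z'^\top L=Z^\top$, and $\Pi_{Z'}=L\Pi_Z$. Moreover, every $f\in\mathbb R^n$ satisfies $Lf\in f+\mathcal V$ and
$$\mathbb E\|Lf\|^2\le(1+\alpha^2p)\|f\|^2-2\alpha\|Pf\|^2.\tag{4}$$

The gain in (4) is linear in $\alpha$, while the possible damage to any other vector is quadratic. Small steps can therefore reduce the error and, at the same time, preserve Lemma 1 up to a constant for the blocks still to be used. With blocks of size $b$, about $b$ steps reduce the error by a constant factor, until it reaches the level $k/b$. These steps cost about $b^2$ nonzeros, which is the source of the square root.

To avoid logarithmic losses, we let the blocks grow. A *schedule* of length $J\ge1$ consists of:

- step sizes $\alpha_1,\dots,\alpha_J>0$;
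- numbers $0<\beta_0<1\le\beta_1\le\dots\le\beta_J\le k$;
- subspaces $\mathcal V^\perp=\mathcal G_0\supseteq\mathcal G_1\supseteq\dots\supseteq\mathcal G_J$;
- real numbers $p_1,\dots,p_J\ge1$.

For $1\le t\le J$ we require
$$\beta_{t-1}=(1-\alpha_t)\beta_t,\qquad p_t\ge\min\{\lfloor\beta_t\rfloor,\dim\mathcal G_t\},\qquad\alpha_tp_t\le\tfrac12 .$$

**Algorithm.** Draw $Z_0$ as above. For $t=1,\dots,J$:

1. Let $B_t$ consist of the next $\lfloor\beta_t\rfloor$ terms of the periodic sequence $1,2,\dots,k,1,2,\dots$
2. With $Z=Z_{t-1}$, let $P$ be the orthogonal projection onto $Q_{B_t}\Pi_Z\mathcal G_t$. Its rank is at most $p_t$.
3. Obtain $Z_t$ from Lemma 2 with step size $\alpha_t$. If $P=0$, keep $Z_t=Z_{t-1}$.

Suppose that $\sum_{t=1}^J\beta_t\le q$. Then the blocks have total size at most $q$, and each index belongs to at most $\lceil q/k\rceil$ of them. So $Z_J$ has the sparsity required in Theorem 1.

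**Lemma 3.** For every schedule, every $0\le t\le J$ and every unit $g\in\mathcal G_t$,
$$\mathbb E\|\Pi_{Z_J}g\|^2\le\frac{2(k+1)}{\beta_t}\exp\Big(\sum_{l=1}^J\alpha_l^2p_l\Big).$$

The three lemmas are proved in Appendices B and C. Both upper bounds now follow by choosing a schedule.

**Proof of Theorem 1.** For $q=1$, take $Z_0$ and use (2) and Lemma 1.

Let $2\le q\le2k^2$. Put $\beta=\sqrt{q/2}\in[1,k]$ and $\alpha=1/(2\beta)$, and let $J$ be the least integer with $\beta(1-\alpha)^J<1$. We use the schedule
$$\alpha_t=\alpha,\qquad\beta_t=\beta(1-\alpha)^{J-t},\qquad p_t=\beta_t,\qquad\mathcal G_t=\mathcal V^\perp .$$
Then $\sum_{t=1}^J\beta_t\le\beta/\alpha=q$ and $\sum_t\alpha_t^2p_t\le\alpha\beta=1/2$. By Lemma 3, every unit $g\perp\mathcal V$ satisfies
$$\mathbb E\|\Pi_{Z_J}g\|^2\le\frac{2\sqrt e\,(k+1)}{\beta}=\frac{2\sqrt{2e}\,(k+1)}{\sqrt q}\le\frac{5(k+1)}{\sqrt q}.\tag{5}$$
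With (2), this proves the first bound. Each step adds at most one nonzero row to $Z$, and $J\le1+2\beta\ln\beta$. This gives the count of data points in Section 1.2.

Now let $q\ge2k^2$. First run the schedule above with $\beta=k$, which adds at most $2k$ nonzeros to each column. For a unit $g\perp\mathcal V$, write
$$u=\|\Pi_Zg\|^2-1=\|VV^\top\Pi_Zg\|^2 .$$
By (5), $\mathbb E u\le4\sqrt e-1\le6$.

Suppose that $\mathbb Eu\le U$ for all such $g$, where $0<U\le6$. Apply Lemma 2 with $B=[k]$, $P=VV^\top$ and $\alpha=\eta/k$, where $\eta=U/(1+U)$. By (4), the new expectation of $u$ is at most
$$\Big(1-\frac{2\eta-\eta^2}{k}\Big)U+\frac{\eta^2}k=U-\frac{U^2}{k(1+U)}\le U-\frac{U^2}{7k}=:U'.$$
Here $0<U'\le 6$ and $1/U'\ge1/U+1/(7k)$.

Each such step adds at most one nonzero per column, so we can take $t=\lfloor q/k\rfloor-2k$ of them. Afterwards $\mathbb Eu\le7k/(k+t)$. Since $q<k(2k+t+1)\le3k(k+t)$, this is at most $21k^2/q$. Inequality (2) completes the proof. ∎

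For Theorem 2, we reserve the large blocks for the leading directions of the tail. The projection in Lemma 2 then has small rank, which permits longer steps.

**Proof of Theorem 2.** Let $w=w_k(A)$ and $\beta=\min\{k,\,q/(32w)\}$. It suffices to obtain the factor $8(k+1)/\beta$. If $\beta<1$, then $Z_0$ does so, and we may assume $\beta\ge1$.

Starting from $y=1$, iterate $y\mapsto y\,(1-y^{3/4}/(8w))$ until $\beta y<1$. This takes finitely many iterations. List the values in increasing order as $y_0<\dots<y_J=1$, and put $\beta_t=\beta y_t$. For $t\ge1$, set
$$\alpha_t=\frac{y_t^{3/4}}{8w},\qquad p_t=\frac{w}{\sqrt{y_t}},\qquad\mathcal G_t=\mathrm{span}\{v_{k+j}:\ 1\le j\le\min\{p_t,n-k\}\}.$$
This is a schedule, because $\alpha_tp_t=y_t^{1/4}/8$. Since $y_t-y_{t-1}=\alpha_ty_t$, we have
$$\sum_{t=1}^J\alpha_ty_t^{1/4}=\sum_{t=1}^J(y_t-y_{t-1})\,y_t^{-3/4}\le\int_0^1y^{-3/4}\,dy=4 .$$
Consequently,
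$$\sum_{t=1}^J\alpha_t^2p_t\le\frac12\qquad\text{and}\qquad\sum_{t=1}^J\beta_t=8w\beta\sum_{t=1}^J\alpha_ty_t^{1/4}\le q.$$

Fix $j$, and let $t\ge0$ be the largest index with $v_{k+j}\in\mathcal G_t$. If $t=J$, then $y_t=1$. Otherwise $j>p_{t+1}$, so $y_t\ge\frac78y_{t+1}>\frac78w^2/j^2$. In both cases Lemma 3, together with $\frac{16}7\sqrt e<4$, gives
$$\mathbb E\|\Pi_{Z_J}v_{k+j}\|^2\le\frac{4(k+1)}\beta\Big(1+\frac{j^2}{w^2}\Big).$$
By the definition of $w$, we have $\sum_j\lambda_{k+j}(1+j^2/w^2)=2\,\mathrm{OPT}_k$. Inequality (2) now gives the factor $8(k+1)/\beta$.

Finally, assume exponential decay, and let $X$ be geometric on $\{1,2,\dots\}$ with parameter $\delta$. Then
$$w^2\le\gamma\,\mathbb E[X^2\mid X\le n-k]\le\gamma\,\mathbb E[X^2]\le2\gamma/\delta^2.$$
Taking $q=k$ proves the last claim. ∎

## 3 Lower bound

A simplex has a single tail direction, and $k$ free coefficients are enough to match it exactly. We instead take $d$ tail directions in random position. Matching them takes about $kd$ parameters, while $Z$ has only $q$.

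The difficulty in turning this count into a proof is that a sparse $Z$ can be arbitrarily ill-conditioned. Rounding its entries need not approximately preserve its span. We therefore round the projection $P_Z$ itself, and count the possible outcomes algebraically.

In this section $n>k$, $d=n-k$ and $r=\min\{k,d\}$. The next two lemmas are proved in Appendix D.

**Lemma 4.** Let $\mathcal P$ be the set of projections $P_Z$, where $Z\in\mathbb R^{n\times k}$ has rank $k$ and at most $k+q$ nonzero entries. There is a subset $\mathcal N\subseteq\mathcal P$ with $\ln|\mathcal N|=O((q+r)\ln n)$ such that every element of $\mathcal P$ is within Frobenius distance $n^{-2}$ of an element of $\mathcal N$.

**Lemma 5.** There is an absolute constant $c_0\in(0,1]$ with the following property. For all $n>k\ge 1$ and $q\ge1$, there is an $n\times n$ matrix $A$, with $k$ singular values equal to $n$ and $d$ equal to $1$, such that every $Z\in\mathbb R^{n\times k}$ with at most $k+q$ nonzero entries satisfies
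$$\mathrm{Er}_A(Z)\ge d-r+\frac{c_0\,r^2n}{H},\qquad\text{where }H:=r^2+(q+r)\ln n .$$
If $d=1$, there is also a matrix with these singular values for which every such $Z$ satisfies $\mathrm{Er}_A(Z)\ge n/(q+2)$.

**Proof of Theorem 3.** The matrices in Lemma 5 have $\mathrm{OPT}_k=d$ and $w_k(A)\le d$. For $d\le k$ we have $r=d$ and $k\le n\le2k$, which gives part 1.

For part 2, let $\ell=\log_2(k+q)\ge1$ and $x=k^2/(q\ell)$.

First take $n=N(k+q)^2$, where $N$ is a large absolute integer constant. Then $r=k$ and $H\le(3+\ln N)(k+q)^2$. We fix $N$ so large that $c_0n/H\ge2$. Dividing the bound of Lemma 5 by $d\le n$ gives
$$\frac{\mathrm{Er}_A(Z)}{\mathrm{OPT}_k}\ge1+\frac{c_0k^2}{2H}.$$
Since $k\ell\le k^2+2q$, we have $H=O(k^2+q\ell)$. So this matrix forces a factor of at least $1+c'\min\{1,x\}$, for an absolute $c'>0$. This settles the case $x\le1$.

Now let $x>1$. We find a second matrix that forces a factor of at least $c''\sqrt x$.

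- If $q\ge\ell$, use part 1 with $d=\lfloor\sqrt{q\ell}\rfloor$. Then $1\le d\le\min\{k,q\}$, the denominator in part 1 is $O(q\ell)$, and the factor is $\Omega(\sqrt x)$.
- If $q<\ell$, use the last statement of Lemma 5. It gives a factor of at least $k/(3q)\ge\sqrt x/3$.

The harder of the two matrices forces a factor of at least $\max\{1+c',c''\sqrt x\}$. This is at least $1+c\sqrt x$ for a small enough absolute $c>0$. ∎

## 4 Conclusions and open problems

Allowing two columns per basis vector lowers the worst-case CSSP and Nyström factor from $k+1$ to about $\sqrt k$, with no increase in rank. It also changes which spectra are hard. For subsets, a single tail eigenvalue can produce the highest possible peak. For pairs, a high peak requires a wide tail.

For $2\le s\le k$, our bounds differ by a factor $O(\sqrt{\log k})$, and we have not closed this gap. Our algorithm fixes its blocks in advance, whereas the lower bound allows for every placement of the nonzeros. We expect that this freedom can be used.

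**Conjecture 1.** $\Gamma_2(k)=\Theta(\sqrt{k/\log k})$.

Theorem 1 does not need exact singular vectors. Its proof applies to any $V$ with $k$ orthonormal columns, with $\|A-AVV^\top\|_F^2$ in place of $\mathrm{OPT}_k$. We have not tested the algorithm empirically, and an efficient implementation for large kernel matrices is left for future work.

## A Additional related works

*Column subset selection* is usually improved beyond the factor $k+1$ by selecting more than $k$ columns (Guruswami and Sinop, 2012; Boutsidis et al., 2014). The approximation then has larger rank, or else it is truncated to rank $k$, which leads to bounds such as (1). Epperly et al. (2026) give a recent survey that also covers the Nyström method. The oblique projection in (2), combined with a determinantal sample, underlies adaptive randomized pivoting (Cortinovis and Kressner, 2024).

*Sparse encoders* (Magdon-Ismail and Boutsidis, 2016) are the closest earlier setting. Their relative error guarantee uses more than $k$ nonzeros per vector. Sparse oblivious sketches (Clarkson and Woodruff, 2013) are sparse in another sense: each column of $A$ enters few combinations, but all columns are used and there are more than $k$ combinations.

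*The tools* in our proofs have the following sources.

- The case $B=\emptyset$ of Lemma 1 is the volume sampling bound for least squares of Dereziński and Warmuth (2018). The general case is a fixed-size analogue of the formulas for minimum norm interpolation in Dereziński, Liang and Mahoney (2020).
- Inequality (4) is the standard one-step estimate for the relaxed randomized Kaczmarz method (Strohmer and Vershynin, 2009; Needell et al., 2016). What we add is the use of this step to modify $Z$, with its direction confined to $\mathcal V_B$ so that only one block changes.
- Proving lower bounds for approximation by counting sign patterns goes back to Warren (1968).

## B Determinantal point processes

The distribution $\Pr(S)=\det(V_S)^2$ on $k$-subsets is the determinantal point process with marginal kernel $VV^\top$. We use two standard facts (Kulesza and Taskar, 2012).

1. For every $T\subseteq[n]$, $\Pr(T\subseteq S)=\det(V_TV_T^\top)$.
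2. The principal $l\times l$ minors of a symmetric matrix sum to the $l$th elementary symmetric polynomial of its eigenvalues. For an orthogonal projection of rank $p$, this sum is $\binom pl$.

**Proof of Lemma 1.** Let $l=k-|B|$ and $T=\{i_t:t\notin B\}$. If $l=0$, then $F_{Z_0}(B)=1$ and we are done. Otherwise, $T$ is a uniformly random $l$-subset of $S$, so
$$\Pr(T)=\det(V_TV_T^\top)\Big/\binom kl .$$

A feasible vector for $F_{Z_0}(B)$ has the form $f=g-V\theta$ with $V_T\theta=g_T$, and $\|f\|^2=1+\|\theta\|^2$. When $\Pr(T)>0$, taking the minimum norm $\theta$ and using the matrix determinant lemma gives
$$F_{Z_0}(B)=1+g_T^\top(V_TV_T^\top)^{-1}g_T=\frac{\det(V_TV_T^\top+g_Tg_T^\top)}{\det(V_TV_T^\top)} .$$

The numerator is a principal minor of $VV^\top+gg^\top$, which is an orthogonal projection of rank $k+1$. All of its principal minors are nonnegative, so including the sets $T$ of probability zero can only increase their sum. Hence
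$$\mathbb E[F_{Z_0}(B)]\le\binom{k+1}l\Big/\binom kl=\frac{k+1}{|B|+1}.\qquad∎$$

## C Proofs omitted from Section 2

**Proof of Lemma 2.** Since $h_j=\alpha p<1$, the matrix $L$ is invertible, with
$$L^{-1}=I+\frac{he_j^\top}{1-\alpha p}.$$
The definition of $Z'$ says exactly that $Z'^\top=Z^\top L^{-1}$.

Since $h\in\mathcal V_B$, we have $z_i^\top h=0$ for $i\notin B$, so these columns do not change. Since $h\in\mathcal V$, we have $Lf\in f+\mathcal V$ for all $f$, and $L$ maps $\mathcal V$ bijectively onto itself. Thus $Z'^\top$ is injective on $\mathcal V$, which means that $Z'$ is admissible. For any $g$, the vector $L\Pi_Zg$ lies in $g+\mathcal V$ and is annihilated by $Z'^\top$, so it equals $\Pi_{Z'}g$.

For (4), expand
$$\|Lf\|^2=\|f\|^2-2f_j\,h^\top f+f_j^2\|h\|^2 .$$
We have $\|Pe_j\|^2=P_{jj}$, so in particular $(Pf)_j=0$ whenever $P_{jj}=0$. Therefore
$$\mathbb E[f_j\,h^\top f]=\alpha\sum_{j:P_{jj}>0}f_j(Pf)_j=\alpha\|Pf\|^2,$$
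$$\mathbb E[f_j^2\|h\|^2]=\alpha^2p\sum_{j:P_{jj}>0}f_j^2\le\alpha^2p\|f\|^2.\qquad∎$$

**Proof of Lemma 3.** Fix a unit $g\perp\mathcal V$. Let
$$E_t=\mathbb E\|\Pi_{Z_t}g\|^2,\qquad I_t=\prod_{l=1}^t(1+\alpha_l^2p_l),\qquad I_0=1 .$$
Conditionally on the past, step $t$ satisfies (4) with $\alpha_t$ and $p_t$. This includes the case $P=0$, where we take $L=I$.

*Every block stays useful.* Fix $B\subseteq[k]$, and let $f$ attain $F_{Z_{t-1}}(B)$. This vector is determined before the random draw of step $t$. By Lemma 2, $Lf$ is feasible for $F_{Z_t}(B)$. Hence (4) gives
$$\mathbb E[F_{Z_t}(B)]\le(1+\alpha_t^2p_t)\,\mathbb E[F_{Z_{t-1}}(B)].\tag{6}$$
The block $B_t$ is deterministic, and $|B_t|+1>\beta_t$. So (6) and Lemma 1 imply
$$\mathbb E[F_{Z_{t-1}}(B_t)]\le I_{t-1}\frac{k+1}{\beta_t}.\tag{7}$$

*The error follows the schedule.* We show by induction on $t$ that
$$E_t\le2I_t\frac{k+1}{\beta_t}\qquad\text{whenever }g\in\mathcal G_t.\tag{8}$$
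For $t=0$, this follows from Lemma 1 with $B=\emptyset$, since $\beta_0<1$.

Let $t\ge1$ and $g\in\mathcal G_t\subseteq\mathcal G_{t-1}$. Write $f=\Pi_{Z_{t-1}}g$, $\alpha=\alpha_t$ and $p=p_t$. The range of $P$ lies in $\mathcal V_{B_t}$ and contains $Q_{B_t}f$, so $Pf=Q_{B_t}f$. By (3),
$$\|Pf\|^2=\|f\|^2-F_{Z_{t-1}}(B_t).$$
Substituting this in (4) and using (7), we get
$$E_t\le(1+\alpha^2p-2\alpha)E_{t-1}+2\alpha I_{t-1}\frac{k+1}{\beta_t}.$$
The coefficient of $E_{t-1}$ is nonnegative because $p\ge1$. The induction hypothesis and $\beta_{t-1}=(1-\alpha)\beta_t$ now give
$$E_t\le2I_{t-1}\frac{k+1}{\beta_t}\Big(\frac{1+\alpha^2p-2\alpha}{1-\alpha}+\alpha\Big)=2I_{t-1}\frac{k+1}{\beta_t}\Big(1+\alpha^2\,\frac{p-1}{1-\alpha}\Big).$$
Since $\alpha p\le1$, we have $(p-1)/(1-\alpha)\le p$. This proves (8).

*Later steps do little harm.* Applying (6) with $B=\emptyset$ gives $E_J\le(I_J/I_t)E_t$. Combining this with (8) and $I_J\le\exp(\sum_l\alpha_l^2p_l)$ proves the lemma. ∎

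## D Proofs omitted from Section 3

We use three published results.

- **Sign patterns** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). If $M\ge q$, then $M$ real polynomials of degree at most $D\ge1$ in $q$ variables realize at most $(8eDM/q)^q$ sign patterns in $\{-,0,+\}^M$.
- **Smallest singular value** (Davidson and Szarek, 2001). If $G$ is an $n\times r$ standard Gaussian matrix with $r\le n$, then $\Pr(\sigma_{\min}(G)\le\sqrt n-\sqrt r-t)\le e^{-t^2/2}$ for all $t>0$.
- **Chi-squared tail** (a consequence of Laurent and Massart, 2000, Lemma 1). For all $t>0$, $\Pr(\chi^2_D\ge2D+3t)\le e^{-t}$.

**Proof of Lemma 4.** We may assume $q\le nk$. A matrix $Z$ of rank $k$ has a nonzero $k\times k$ minor, so it has $k$ nonzero entries in distinct rows and columns. Rescaling and permuting columns does not change $P_Z$. We may therefore write
$$Z=[e_{i_1},\dots,e_{i_k}]+\sum_{l=1}^q\tau_l\,e_{a_l}e_{b_l}^\top,$$
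where $i_1<\dots<i_k$, $(a_l,b_l)\in[n]\times[k]$ and $\tau\in\mathbb R^q$. The indices can be chosen in at most $\binom nk(nk)^q\le n^{r+2q}$ ways.

Fix the indices. Since
$$P_Z=\frac{Z\,\mathrm{adj}(Z^\top Z)\,Z^\top}{\det(Z^\top Z)},$$
the entries of $P_Z$ have the form $f_{ij}(\tau)/\Delta(\tau)$. Here $f_{ij}$ and $\Delta$ are polynomials of degree at most $2k$, and $\Delta>0$ whenever $Z$ has rank $k$.

Consider the $n^2(2n^3+1)$ polynomials $f_{ij}-u\,n^{-3}\Delta$, where $i,j\in[n]$ and $u$ is an integer with $|u|\le n^3$. They realize $n^{O(q)}$ sign patterns. The entries of an orthogonal projection lie in $[-1,1]$. So two projections with the same pattern differ by at most $n^{-3}$ in each entry, and by at most $n^{-2}$ in Frobenius norm.

To form $\mathcal N$, take one projection for each choice of indices and each pattern realized by a matrix of rank $k$. ∎

**Proof of Lemma 5.** For a $k$-dimensional subspace $\mathcal V\subseteq\mathbb R^n$, with orthogonal projection $P_{\mathcal V}$, let
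$$A=nP_{\mathcal V}+(I-P_{\mathcal V}).$$
If $Z$ has rank less than $k$, then $\mathrm{Er}_A(Z)\ge n^2+d$, which exceeds both claimed bounds. From now on $Z$ has rank $k$.

*Step 1: the error in terms of an overlap.* Define
$$\omega(Z)=\begin{cases}\mathrm{tr}(P_ZP_{\mathcal V}),&k\le d,\\ \mathrm{tr}\big((I-P_Z)(I-P_{\mathcal V})\big),&k>d.\end{cases}$$
In both cases, $\mathrm{tr}\big((I-P_Z)(I-P_{\mathcal V})\big)=d-r+\omega(Z)$.

Let the columns of $W\in\mathbb R^{n\times d}$ be an orthonormal basis of $\ker Z^\top$. The orthogonal complement of the span of $AZ$ is the span of $A^{-1}W$. Hence
$$\mathrm{Er}_A(Z)=\|P_{A^{-1}W}A\|_F^2=\mathrm{tr}\big((W^\top A^{-2}W)^{-1}\big).$$

Since $A^{-2}=(I-P_{\mathcal V})+n^{-2}P_{\mathcal V}$, the matrix $W^\top A^{-2}W$ has trace at most $d-r+\omega(Z)+1/n$. It has the eigenvalue $1$ with multiplicity at least $\dim(\ker Z^\top\cap\mathcal V^\perp)\ge d-r$. The remaining $r$ eigenvalues are positive and sum to at most $\omega(Z)+1/n$. By the Cauchy–Schwarz inequality,
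$$\mathrm{Er}_A(Z)\ge d-r+\frac{r^2}{\omega(Z)+1/n}.\tag{9}$$

*Step 2: a subspace with small overlap.* By (9), the first claim follows once we find $\mathcal V$ with $\omega(Z)=O(H/n)$ for all permitted $Z$. If $n<100$, any $\mathcal V$ will do, because $\omega(Z)\le r\le H$.

Let $n\ge100$, and let $G$ be an $n\times r$ standard Gaussian matrix. If $k\le d$, take $\mathcal V$ to be the span of $G$ and put $R_Z=P_Z$. If $k>d$, take $\mathcal V$ to be the orthogonal complement of that span and put $R_Z=I-P_Z$. In both cases $R_Z$ is a projection of rank $r$, and $\omega(Z)=\mathrm{tr}(R_ZP_G)$.

Since $r\le n/2$, the singular value bound with $t=0.19\sqrt n$ shows that $\sigma_{\min}(G)\ge\sqrt n/10$ with probability at least $0.8$. On this event,
$$P_G\preceq\frac{100}n\,GG^\top .$$

For each fixed $Z$, the variable $\|R_ZG\|_F^2$ is chi-squared with $r^2$ degrees of freedom. Let $\mathcal N$ be the set from Lemma 4. By a union bound, with probability at least $1/2$,
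$$\|R_ZG\|_F^2\le2r^2+3\ln(2|\mathcal N|)=O(H)\qquad\text{for all }P_Z\in\mathcal N .$$

Fix a matrix $G$ for which both events occur. Then $\omega(Z)=O(H/n)$ whenever $P_Z\in\mathcal N$. Moving $P_Z$ by at most $n^{-2}$ in Frobenius norm changes $\omega(Z)$ by at most $n^{-2}\sqrt r\le1/n$. The bound therefore extends to all of $\mathcal P$, which proves the first claim.

*Step 3: the case $d=1$.* Let $\mathcal V$ be the orthogonal complement of the all-ones vector $\mathbf 1$. Let the unit vector $y$ span $\ker Z^\top$, and let $T$ be its support. The rows of $Z$ indexed by $T$ have rank $|T|-1$, because their only linear dependence is $y$.

Every column of $Z$ is orthogonal to $y$, so a column with a nonzero entry in $T$ has at least two. No column is zero, so at most $q$ columns have two or more nonzero entries. It follows that $|T|-1\le q$. Therefore
$$\omega(Z)=\frac{(\mathbf 1^\top y)^2}n\le\frac{q+1}n,$$
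and (9) gives $\mathrm{Er}_A(Z)\ge n/(q+2)$. ∎
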